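# ON MATCHING THE BEST BANDWIDTH FOR MANY WEIGHT FUNCTIONS AT ONCE IN HAZARD RATE AND DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

The bandwidth that minimizes the integrated square error of a kernel estimator depends on the weight function in that error. Given any $N$ weight functions on the unit cube with values in $[0,1]$, we show that a single estimator serves them all. With high probability, under every one of the weights, its error exceeds that of the best bandwidth for that weight and that sample by at most $C\log(nN)/n$. This holds for densities and hazard rates, with complete or randomly right-censored samples, in any fixed dimension. We assume bounded densities, a probability of being at risk that is bounded away from zero, a compactly supported Lipschitz kernel, and bandwidths at most one whose product exceeds $1/n$ by a power of $\log n$. The target need not be smooth. In dimension one we give families of weights for which the order of the remainder cannot be improved, when $n\le N\le\exp(n^{1/7})$. The estimator comes from a minimax theorem, and no fast algorithm is given.

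*Key words and phrases.* Hazard rate, censored data, bandwidth, weighted integrated square error, oracle inequality, aggregation.

## 1. Introduction

A kernel estimator of a hazard rate is usually judged by a weighted integrated square error. Its variance grows as the risk set empties, so a weight is needed, and the weight has a strong influence on the best bandwidth. For one weight fixed in advance the theory is well developed. Least squares cross-validation is asymptotically optimal [Stone (1984), Marron and Padgett (1987), Sarda and Vieu (1991)]. Hall and Marron (1987) compared it with the bandwidth that is best for the sample at hand, and Patil (1993) carried their comparison over to hazard rates and censored data. For a twice differentiable target the smallest error is of order $n^{-4/5}$, and cross-validation adds only a term of order $n^{-1}$.

An estimate, however, has many readers. One cares about early failures, another about late failures in a certain range of a covariate. A bandwidth that suits one of them is typically wrong by a constant factor for another, who then loses an amount of order $n^{-4/5}$. The choice of weight thus matters much more than the noise in cross-validation. This raises the question whether one estimate can give every reader the second order guarantee that cross-validation gives to one.

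We show that it can, for bounded densities and with the probability of being at risk bounded away from zero. The price of $N$ weights is $\log(nN)/n$, and the leading constant is exactly one. The weights may overlap in any manner and need no regularity. For example, all rectangles, all balls and all half-spaces can be served together at the price $\log n/n$. The competitors are the ordinary kernel estimators computed from the whole sample, with bandwidths chosen knowing the weight, the data and the true curve. The result settles what is statistically possible and leaves efficient computation open.

Two lines of earlier work come closest. The first treats a single loss. Oracle inequalities for kernel estimators are given by Rigollet and Tsybakov (2007), Goldenshluger and Lepski (2011), Lerasle, Magalhães and Reynaud-Bouret (2016) and, for hazard rates, Breuil and Kaakaï (2025). Relative to the best estimator from the whole sample, their leading factors exceed one, although some tend to one. In Gaussian regression, linear estimators can be aggregated with leading constant one and without splitting the sample [Leung and Barron (2006), Bellec (2018), Bellec and Yang (2020)].

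The second line treats many weights, by the method of specialists [Freund, Schapire, Singer and Warmuth (1997), Blum and Mansour (2007), Tosh and Hsu (2022)]. Chatterjee and Goswami (2022) use it to bound the risk of a regression estimator on all regions at once. In that work a competitor is fixed, or uses only earlier observations. One can apply the method to kernel estimators by holding out a fraction $s$ of the sample. In the twice differentiable case the two resulting costs are of orders $sn^{-4/5}$ and $(sn)^{-1}$, apart from logarithms, and they balance at $n^{-9/10}$. The difficulty is to reach $n^{-1}$, which requires competing with estimators that have used every observation.

Our proof borrows several devices. Passing to a Bayesian problem and bounding regret by the information in the best action follows Russo and Van Roy (2016) and Bubeck, Dekel, Koren and Peres (2015). Information bounds for an index that depends on the data appear in Russo and Zou (2016). The mixture (3.6) is that of the specialists method, and Rigollet and Tsybakov (2007) average aggregates over subsamples. The main new steps are inequality (3.8), which compares such an average directly with the estimator from the whole sample, and Lemma 4.4, which controls the term this creates.

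Section 2 fixes the notation. The theorems are stated and proved in Section 3, with the help of four lemmas that are proved in Section 4.

## 2. Notation and estimators

Let $X^0=(T^0,V)$ have density $f^0$ on $\mathbb R^d$. Here $T^0\ge0$ is a lifetime and $V$, which is absent when $d=1$, is a vector of further measurements. The censoring time $U\in[0,\infty]$ is independent of $X^0$ and may have any distribution; $U=\infty$ gives complete data. Put

$$T=\min(T^0,U),\qquad X=(T,V),\qquad \Delta=I[T^0\le U].$$

We observe independent copies $Z_i=(X_i,\Delta_i)$, $1\le i\le n$. The region of interest is $D=[0,1]^d$, and integrals without limits are over $D$. Inequalities between vectors are coordinatewise.

The uncensored observations have subdensity $g(x)=f^0(x)P(U\ge x_1)$. As in Patil (1993), we write the target as $\eta=g/Q$ and let $Q_j$ be an estimator of $Q$ based on $Z_1,\dots,Z_j$. There are four cases.

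(i) *Density, complete data.* Here $Q=Q_j=1$.

(ii) *Density, censored data.* Here $Q(x)=P(U\ge x_1)$ and $Q_j(x)=Y_j(x_1)/\{jS_j(x_1-)\}$, where $Y_j(t)=\#\{i\le j:T_i\ge t\}$ and $S_j$ is the Kaplan–Meier estimator of the survival function of $T^0$.

(iii), (iv) *Hazard rate, complete or censored data.* Here $Q(x)=P(X\ge x)$ and $Q_j(x)=j^{-1}\#\{i\le j:X_i\ge x\}$, so that $\eta(x)=f^0(x)/P(X^0\ge x)$.

For $h=(h_1,\dots,h_d)$ put $|h|=h_1\cdots h_d$ and $K_h(u)=|h|^{-1}K(u_1/h_1,\dots,u_d/h_d)$. With $\chi_i=\Delta_iI[X_i\in D]$, the kernel estimator is

$$\eta_{j,h}(x)=\sum_{i=1}^j\frac{\chi_i}{jQ_j(X_i)}K_h(x-X_i).\tag{2.1}$$

The masses $\chi_i/\{jQ_j(X_i)\}$ lie in $[0,1]$. In case (ii) they are Kaplan–Meier jumps. In cases (iii) and (iv) with $d=1$ they are Nelson–Aalen jumps. The bandwidth ranges over

$$\mathcal H=\{h\in(0,1]^d:\ n|h|\ge(\log n)^{2d+1}\}.$$

We also need the summands with $Q$ known, and their mean:

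$$\xi_{ih}(x)=\frac{\chi_iK_h(x-X_i)}{Q(X_i)},\qquad b_h(x)=\int K_h(x-y)\eta(y)\,dy.\tag{2.2}$$

A *weight* is a Borel function $w:D\to[0,1]$. The error of an estimator $\zeta$ under $w$ is $\Gamma_w(\zeta)=\int(\zeta-\eta)^2w$. For a family $\mathcal W$ of weights, the regret of $\zeta$ is

$$R(\zeta,\mathcal W)=\sup_{w\in\mathcal W}\Big\{\Gamma_w(\zeta)-\inf_{h\in\mathcal H}\Gamma_w(\eta_{n,h})\Big\}.$$

Let $N$ be the least size of a subset of $\mathcal W$ that approximates every member of $\mathcal W$ to within $1/n$ in $L^1(D)$. For a finite family, $N$ is at most its cardinality.

## 3. Main results

Fix $m\ge1$ and $0<\varepsilon\le1/2$. Our conditions are as follows.

B.1. $K$ is Lipschitz on $\mathbb R^d$ and vanishes outside $[-1,1]^d$.

B.2. The densities of $X^0$ and $T^0$ are bounded by $m$.

B.3. In case (ii), $P(T\ge1)\ge\varepsilon$. In cases (iii) and (iv), $P\{X\ge(1,\dots,1)\}\ge\varepsilon$.

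For the case under consideration, let $\mathcal P$ be the class of all models satisfying B.2 and B.3. On $D$ we then have $Q\ge\varepsilon$ and $0\le\eta\le m/\varepsilon$.

**THEOREM 3.1.** *Assume* B.1, *and fix $p\ge1$ and one of the four cases. There are constants $C$ and $n_0$, depending only on $d,K,m,\varepsilon$ and $p$, with the following property. For every $n\ge n_0$ and every family $\mathcal W$ with $N<\infty$ there is an estimator $\hat\eta$ such that, for all $P\in\mathcal P$,*

$$P\Big\{\Gamma_w(\hat\eta)\le\inf_{h\in\mathcal H}\Gamma_w(\eta_{n,h})+\frac{C\log(nN)}n\ \text{ for all }w\in\mathcal W\Big\}\ge1-n^{-p}\tag{3.1}$$

*and $E_P\{R(\hat\eta,\mathcal W)_+\}\le C\log(nN)/n$.*

The next theorem shows that the logarithm of the number of weights has to be paid, even for smooth targets.

**THEOREM 3.2.** *Let $d=1$, and let $K$ satisfy* B.1 *and integrate to one. There are positive constants $c,M_0,n_0$, depending only on $K$, with the following property. Let $n\ge n_0$, and let $J\ge1$ and $M\ge M_0$ be integers with $JM\le n^{1/6}$. Then there is a family $\mathcal W$ of $M^J+1$ weights, each the indicator of a union of at most $J$ intervals, such that in each of the four cases*

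$$\inf_\zeta\sup_{P\in\mathcal P}E_PR(\zeta,\mathcal W)\ge\frac{cJ\log M}n.$$

*The infimum is over all estimators. The supremum may be restricted to targets with $|\eta''|\le1$ on $[0,1]$.*

REMARK 3.1 (Exact orders). Let $d=1$ and let $K$ integrate to one. Taking $M$ fixed in Theorem 3.2, we see that for $n\le N\le\exp(n^{1/7})$ the minimax expected regret of the hardest family of $N$ weights is of exact order $\log N/n$. Taking $M=\lfloor n^{1/12}\rfloor$, we see that for the indicators of all unions of at most $J\le n^{1/12}$ intervals it is of exact order $J\log n/n$.

REMARK 3.2 (Large families).

(i) If $\mathcal W$ consists of the indicators of a class of Vapnik–Chervonenkis dimension $v\ge1$, then $N\le e(v+1)(2en)^v$ [Haussler (1995)]. The remainder in (3.1) is then $Cv\log n/n$. This covers rectangles, ellipsoids and polytopes with a bounded number of faces.

(ii) For each $h$ the inequality in (3.1) is linear in $w$, so it extends to all mixtures of members of $\mathcal W$. For $d=1$, the estimator built for intervals therefore serves every monotone or unimodal weight.

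(iii) One event covers all the weights, so the weight may be selected after seeing the data. By adding inequalities, $\hat\eta$ also competes with every estimator that partitions $D$ into $s$ sets with indicators in $\mathcal W$ and uses a separate bandwidth on each. The remainder is then multiplied by $s$.

REMARK 3.3 (Comparison with cross-validation). In the setting of Patil (1993), cross-validation has relative excess error of order $n^{-1/5}$ for one weight. Theorem 3.1 gives $O\{n^{-1/5}\log(nN)\}$ simultaneously for all weights in $\mathcal W$ whose smallest error is at least a constant times $n^{-4/5}$. On the other hand, $\hat\eta$ depends on $m$ and $\varepsilon$, and it is defined as the minimizer of a convex functional on a space of estimators. We do not know whether (3.1) can be achieved in polynomial time for general $\mathcal W$. Nor do we claim that the term $\log n$ is necessary when $\log N=o(\log n)$.

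**PROOF OF THEOREM 3.1.** We take $n$ large, and $C$ denotes constants depending only on $d,K,m,\varepsilon,p$. Put $\tau=n^{-1}\log(nN)$. Our estimator takes values in $[0,m/\varepsilon]$, so the bound on the expectation follows from (3.1).

An event is called *negligible* if its probability is at most $Cn^{-p-6}$ under every $P\in\mathcal P$. Every $h\in\mathcal H$ has $h_i\ge|h|\ge1/n$, and so $|\eta_{j,h}|\le Cn^2$ for every sample. The integrands below are therefore bounded by $Cn^4$, and a negligible event changes their expectations by at most $Cn^{-p-2}$.

*Step 1: two reductions.* First, we may suppose that $U$ is infinite or a multiple of $n^{-p-3}$. To see this, round $U_i$ up to such a value $U_i^*$. The new model belongs to $\mathcal P$ and has the same target. Except with probability $mn^{-p-1}$, no $T_l^0$ falls in any $[U_i,U_i^*]$. In that event the sample generated by the $U_i^*$ is obtained from the actual sample by rounding up the censored times, and the two samples give the same $\eta_{n,h}$. An estimator for the restricted class, applied to the rounded sample, thus serves for the whole class. After this restriction the laws of $Z_1$ are dominated by a single probability measure $\nu$.

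Second, let $\mathcal K$ consist of the pairs $k=(w_k,h_k)$ in which $w_k$ belongs to a $1/n$-net of $\mathcal W$ of size $N$, and $h_k\in\mathcal H$ has coordinates that are multiples of $n^{-6}$. Add an index $0$ with $w_0=0$ and any bandwidth in $\mathcal H$. Then $\log|\mathcal K|\le Cn\tau$. In subscripts we write $k$ for $h_k$, and we put

$$R_k(\zeta)=\Gamma_{w_k}(\zeta)-\Gamma_{w_k}(\eta_{n,k}).$$

Rounding $h\in\mathcal H$ up to the grid changes $\eta_{n,h}$ by at most $Cn^{-3}$, and hence $\Gamma_w(\eta_{n,h})$ by at most $C/n$. By Lemma 4.1, all the $\eta_{n,h}$ are bounded by $C$ outside a negligible event. There, replacing $w$ by a member of the net also costs at most $C/n$. By Markov's inequality it now suffices to find a constant $C_1$ and an estimator with values in $[0,m/\varepsilon]$ such that

$$\sup_PE_P\Big\{\max_kR_k(\hat\eta)-C_1\tau\Big\}_+\le C_1n^{-p-2}.\tag{3.2}$$

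*Step 2: the minimax theorem.* Let $\mathcal E$ be the set of measurable functions $\zeta(z_1,\dots,z_n;x)$ that are symmetric in the $z_i$ and take values in $[0,m/\varepsilon]$. It is a convex, weakly compact subset of $L^2(\nu^n\otimes dx)$.

A *scenario* is a joint law $\Pi$ of a model $P$, a sample $Z_1,\dots,Z_n$ and an index $\kappa\in\mathcal K$, such that

(a) $P$ takes finitely many values;

(b) given $P$, the $Z_i$ are independent observations from $P$;

(c) the joint law is invariant under permutations of the $Z_i$.

The index may depend on both the model and the data. Scenarios form a convex set. Define

$$F(\zeta,\Pi)=E_\Pi R_\kappa(\zeta)-C_1\tau\,\Pi(\kappa\ne0).$$

This is affine in $\Pi$. In $\zeta$ it is convex and, by bounded convergence, norm continuous; hence it is weakly lower semicontinuous.

The theorem of Fan (1953) applies to any function that is convex and lower semicontinuous in its first argument, which ranges over a compact convex set, and concave in its second. It gives

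$$\min_\zeta\sup_\Pi F(\zeta,\Pi)=\sup_\Pi\min_\zeta F(\zeta,\Pi).$$

We let $\hat\eta$ attain the minimum on the left. Given $P$, take $\kappa$ to be the first index that maximizes $R_k(\hat\eta)-C_1\tau I[k\ne0]$. This defines a scenario in which $F$ equals the expectation in (3.2). It therefore suffices to find, for each scenario separately, a $\zeta\in\mathcal E$ with

$$E_\Pi R_\kappa(\zeta)\le C\delta,\qquad\text{where }\ \delta=\alpha\tau+n^{-p-2},\quad\alpha=\Pi(\kappa\ne0),\tag{3.3}$$

and then to take $C_1=C$. Truncation to $[0,m/\varepsilon]$ cannot increase any $\Gamma_w$, so we may ignore the restriction on the values of $\zeta$. From now on $\Pi$ is fixed and $E=E_\Pi$.

*Step 3: an estimator for the scenario.* Consider the conditional mutual informations

$$a_i=I(\kappa;Z_i\mid Z_1,\dots,Z_{i-1}),\qquad a_i'=I(\kappa;Z_i\mid P,Z_1,\dots,Z_{i-1}).$$

By the chain rule, each of $\sum a_i$ and $\sum a_i'$ is at most the entropy of $\kappa$. That entropy is at most $\alpha\log|\mathcal K|+\alpha\log(e/\alpha)$. The inequality $\alpha\log(e/\alpha)\le u+\alpha\log(1/u)$, with $u=n^{-p-2}$, bounds it by $Cn\delta$. Hence there is a nonrandom $j$ with $3n/4\le j<n$ such that

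$$a_j+a_{j+1}+a_{j+1}'\le C\delta.\tag{3.4}$$

Let

$$\pi_k=\Pi(\kappa=k\mid Z_1,\dots,Z_j).\tag{3.5}$$

By (c) we may take this to be symmetric in $Z_1,\dots,Z_j$. With $0/0=0$, define

$$\tilde\eta(x)=\frac{\sum_k\pi_kw_k(x)\eta_{j,k}(x)}{\sum_k\pi_kw_k(x)},\qquad r_k=\tilde\eta-\eta_{j,k}.\tag{3.6}$$

Then

$$\sum_k\pi_kw_k(x)r_k(x)=0\quad\text{for every }x.\tag{3.7}$$

Let $\zeta$ be the average of $\tilde\eta$ over all $n!$ orderings of the sample. It depends on $\Pi$, but not on the values taken by $P$ and $\kappa$.

*Step 4: its regret.* For a random function $u$ put

$$\mathcal L(u)=E\int w_\kappa r_\kappa u,\qquad A=E\int w_\kappa r_\kappa^2,\qquad B=E\int\sum_k\pi_kw_kr_kb_k.$$

We write $\approx$ between two numbers that differ by at most $C\{(A\delta)^{1/2}+\delta\}$. Since $w_0=0$, we have $E\int w_\kappa|r_\kappa|\le(\alpha A)^{1/2}$. Consequently $\mathcal L(u)\approx0$ whenever $|u|\le Cn^2$ always and $\sup|u|\le C\tau^{1/2}$ outside a negligible event.

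Let $\mathcal S$ be the $\sigma$-field generated by $P$, $\kappa$ and the unordered sample. By (c), conditioning on $\mathcal S$ amounts to averaging over orderings. Lemma 4.2 therefore shows that $\zeta-\eta_{n,\kappa}$ equals $E(r_\kappa\mid\mathcal S)$, up to an error that is exponentially small outside a negligible event. The functions $w_\kappa$, $\eta_{n,\kappa}$ and $\eta$ are $\mathcal S$-measurable. Expanding the square and using Jensen's inequality, we obtain

$$\begin{aligned}ER_\kappa(\zeta)&=E\int w_\kappa\{2(\eta_{n,\kappa}-\eta)(\zeta-\eta_{n,\kappa})+(\zeta-\eta_{n,\kappa})^2\}\\&\le2\mathcal L(\eta_{n,\kappa}-\eta)+A+C\delta.\end{aligned}\tag{3.8}$$

Put $t=j/n$. By Lemma 4.1, applied with sample sizes $j$ and $n$,

$$\eta_{n,\kappa}=t\eta_{j,\kappa}+\frac1n\sum_{i>j}\xi_{i\kappa}+O(\tau^{1/2})$$

uniformly on $D$, outside a negligible event. By (3.7), $\mathcal L(\tilde\eta)=0$, and hence $\mathcal L(\eta_{j,\kappa})=-A$. By (c), $\mathcal L(\xi_{i\kappa})$ is the same for all $i>j$. Thus

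$$\mathcal L(\eta_{n,\kappa}-\eta)\approx-tA+(1-t)\mathcal L(\xi_{j+1,\kappa})-\mathcal L(\eta).$$

Lemma 4.3 gives $\mathcal L(\eta)\approx0$ and $\mathcal L(\xi_{j+1,\kappa})\approx B$. Lemma 4.4 gives $B\le C\delta$. Since $t\ge3/4$, (3.8) becomes

$$ER_\kappa(\zeta)\le-\tfrac12A+C(A\delta)^{1/2}+C\delta\le C\delta.$$

This is (3.3). □

**PROOF OF THEOREM 3.2.** The obstacle is a bump too small to be located, as in the adaptation bound of Brown and Low (1996). We take $U=\infty$, which is allowed in every case. Constants depend only on $K$.

Cut $I_0=[1/4,3/4]$ into $JM$ cells of length $\ell=1/(2JM)$, arranged in $J$ groups of $M$. Fix a smooth $\psi$ supported in $(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$. For the cell $s$ with left endpoint $x_s$, put

$$\psi_s(x)=(\rho/\ell)^{1/2}\psi\{(x-x_s)/\ell\},\qquad\rho=c_0n^{-1}\log M.$$

Let $\sigma$ select one cell from each group, and let $E_\sigma$ be the union of the selected cells. Set $\eta=\frac12+\sum_{s\in\sigma}\psi_s$ on $[0,1]$. Beyond $1$, let the density equal $1/2$ on $(1,2]$, or the hazard rate equal $1/2$, according to the case. Since $\rho^{1/2}\ell^{-5/2}\to0$, these models belong to $\mathcal P$ and have $|\eta''|\le1$ on $[0,1]$ for large $n$.

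The family $\mathcal W$ consists of the indicators of $I_0$ and of the sets $E_\sigma$. Write $\Gamma_0$ and $\Gamma_\sigma$ for the corresponding errors, and give $\sigma$ the uniform distribution.

Fix a group, and reveal the selections in all the other groups. Let $P_0$ be the model with no bump in this group. Relative to $P_0$, a bump in cell $s$ has likelihood ratio $1+2\psi_s(x)$ for one observation in the density case, and $\{1+2\psi_s(x)\}\exp(-\int_0^x\psi_s)$ in the hazard case. Either ratio equals one outside the cell and has variance at most $C\rho$. If $c_0$ is small enough, the likelihood ratio $\Lambda_s$ of the sample therefore satisfies $E_0\Lambda_s^2\le e^{Cn\rho}\le M^{1/2}$. For the posterior probabilities $q_s=\Lambda_s/\sum_{s'}\Lambda_{s'}$ this gives

$$E\sum_sq_s^2=\frac1ME_0\frac{\sum\Lambda_s^2}{\sum\Lambda_s}\le\frac1ME_0\Big(\sum\Lambda_s^2\Big)^{1/2}\le M^{-1/4}.$$

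Let $u$ be the restriction of $\zeta-\frac12$ to cell $s$. The posterior expected contribution of this cell to $\Gamma_0(\zeta)+\Gamma_\sigma(\zeta)$ is

$$2q_s\|u-\psi_s\|_2^2+(1-q_s)\|u\|_2^2\ge\frac{2q_s(1-q_s)}{1+q_s}\rho\ge2q_s(1-2q_s)\rho.$$

Summing over cells and groups, we find that every estimator satisfies

$$E\{\Gamma_0(\zeta)+\Gamma_\sigma(\zeta)\}\ge2J\rho(1-2M^{-1/4}).\tag{3.9}$$

Next consider the kernel estimators. In the hazard case, the Dvoretzky–Kiefer–Wolfowitz inequality gives $E\sup|Q_n-Q|^2\le C/n$. With the bounds in the proof of Lemma 4.1, it follows that $\eta_{n,h}(x)$ differs from $n^{-1}\sum\xi_{ih}(x)$ by at most $C/n$ in mean square. In the density case the two are equal. Hence $E\{\eta_{n,h}(x)-b_h(x)\}^2\le C/(nh)$.

Below, $o(1)$ refers to $M\to\infty$, uniformly in $J$ and $n$. For $h=1/4$, the Lipschitz property and $\int\psi_s=0$ give

$$|b_h-\tfrac12|\le CJ\ell^{3/2}\rho^{1/2}\le C(J\rho/M^3)^{1/2}\quad\text{on }I_0.$$

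Also $\int_{I_0}(\eta-\frac12)^2=J\rho$ and $1/n=o(J\rho)$. Therefore $E\Gamma_0(\eta_{n,1/4})\le\{1+o(1)\}J\rho$.

For $h=\ell(\log M)^{-1/2}$, which lies in $\mathcal H$, we have $|b_h-\eta|\le Ch\rho^{1/2}\ell^{-3/2}$ on $I_0$. Therefore

$$E\Gamma_\sigma(\eta_{n,h})\le\frac{CJ\rho}{\log M}+\frac{CJ(\log M)^{1/2}}n=o(J\rho).$$

The regret is at least the average of the regrets under the two weights. By (3.9) its expectation is at least $\{\frac12-o(1)\}J\rho$, and the theorem follows on taking $M_0$ large. □

## 4. Lemmas

Conditions B.1 to B.3 are assumed throughout. Lemmas 4.3 and 4.4 concern a fixed scenario and use the notation of Steps 3 and 4 above.

**LEMMA 4.1.** *Let $n/2\le j\le n$. Outside a negligible event, uniformly in $x\in D$ and $h\in\mathcal H$,*

$$|Q_j(x)-Q(x)|+\Big|\eta_{j,h}(x)-\frac1j\sum_{i\le j}\xi_{ih}(x)\Big|\le C\Big(\frac{\log n}n\Big)^{1/2},\tag{4.1}$$

$$|\eta_{j,h}(x)-b_h(x)|\le C(\log n)^{-d}.\tag{4.2}$$

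*In particular $|\eta_{j,h}|\le C$ there.*

PROOF. All assertions are made outside negligible events. In cases (iii) and (iv), the bound on $Q_j-Q$ is the Vapnik–Chervonenkis inequality for orthants. In case (ii) the same bound holds for $Y_j(t)/j-y(t)$, where $y(t)=P(T\ge t)\ge\varepsilon$ for $t\le1$. Taking logarithms in the Kaplan–Meier product then gives

$$-\log S_j(t-)=\frac1j\sum_{i\le j}\frac{\Delta_iI[T_i<t]}{y(T_i)}+O\{(\log n/n)^{1/2}\}$$

uniformly in $t\le1$. The summands are bounded and monotone in $t$, and their mean is the Lipschitz function $-\log P(T^0\ge t)$. Hoeffding's inequality on a grid of mesh $1/n$ yields the bound on $Q_j-Q$.

Both $\xi_{ih}(x)$ and $|\xi_{ih}(x)|$ are bounded by $C/|h|$, have variance at most $C/|h|$ and have mean bounded by $C$. By Bernstein's inequality, their averages differ from their means by at most

$$C\{\log n/(n|h|)\}^{1/2}\le C(\log n)^{-d}.$$

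A grid of polynomial size and the Lipschitz property make this uniform in $(x,h)$. In particular $j^{-1}\sum|\xi_{ih}|\le C$. The second term in (4.1) is at most $\sup_D|Q/Q_j-1|\cdot j^{-1}\sum|\xi_{ih}(x)|$. This proves (4.1), and (4.2) follows. □

The next lemma expresses a reverse martingale property. For the Kaplan–Meier estimator, compare Stute and Wang (1993).

**LEMMA 4.2.** *Let $n/2\le j\le n$. Outside a negligible event, the average of $\eta_{j,h}(x)$ over all orderings of the sample differs from $\eta_{n,h}(x)$ by at most $Cn^22^{-\varepsilon n/2}$, for all $x\in D$ and $h\in\mathcal H$.*

PROOF. In case (i) the two are equal. Otherwise fix the data, and let $S$ be a uniformly chosen set of $j$ indices. Consider an observation $i$ with $\chi_i=1$. Let $\mathcal R$ be its risk set in the whole sample, that is, $\{l:T_l\ge T_i\}$ in case (ii) and $\{l:X_l\ge X_i\}$ in cases (iii) and (iv). By B.3, all these sets have at least $\varepsilon n/2$ elements outside a negligible event. The probability that $S$ misses $\mathcal R$ is at most $2^{-|\mathcal R|}$. It suffices to show that the expected mass of $i$ in the subsample differs from its mass in the whole sample by no more than this probability.

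In cases (iii) and (iv), the mass in the subsample is $I[i\in S]/|S\cap\mathcal R|$. By symmetry among the members of $\mathcal R$, its expectation is $\Pr(S\cap\mathcal R\ne\emptyset)/|\mathcal R|$, as required.

In case (ii), number the observations in increasing order of $T$. Almost surely no uncensored time is tied with another time. Put $N_l=|S\cap\{l,\dots,n\}|$ and

$$u_l=\begin{cases}I[l\in S]/N_l,&N_l>0,\\1/(n-l+1),&N_l=0.\end{cases}$$

Given $S\cap\{1,\dots,l-1\}$, the expectation of $u_l$ is $1/(n-l+1)$. So the expectation of $u_i\prod_{l<i}(1-\Delta_lu_l)$ is the Kaplan–Meier jump at $T_i$ in the whole sample. This variable lies in $[0,1]$, and it equals the mass of $i$ in the subsample unless $N_i=0$. □

**LEMMA 4.3.** $\mathcal L(\eta)\approx0$ *and* $\mathcal L(\xi_{j+1,\kappa})\approx B$.

PROOF. Suppose that the Kullback–Leibler divergence of $\mu_1$ from $\mu_0$ is at most $a$, that $|\Phi|\le b$ and that $E_{\mu_0}\Phi^2\le v$. Then

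$$|E_{\mu_1}\Phi-E_{\mu_0}\Phi|\le2(av)^{1/2}+ab.\tag{4.3}$$

Indeed, for $0<s\le1/b$ the entropy inequality gives

$$sE_{\mu_1}\Phi\le a+\log E_{\mu_0}e^{s\Phi}\le a+sE_{\mu_0}\Phi+s^2v.$$

Take $s=\min\{1/b,(a/v)^{1/2}\}$, and repeat the argument for $-\Phi$.

Let $\phi_k$ be functions on $D$ that depend on $(P,Z_1,\dots,Z_j)$ and satisfy $|\phi_k|\le C$ and $E\int\phi_\kappa^2\le CA$. We apply (4.3) twice to $\Phi=\chi_{j+1}\phi_\kappa(X_{j+1})$.

First let $\mu_1$ be the law of $(P,\kappa,Z_1,\dots,Z_{j+1})$, and obtain $\mu_0$ by drawing $Z_{j+1}$ afresh from $P$. The divergence is $a_{j+1}'$, and $E_{\mu_0}\Phi^2\le CA$ because $g\le m$. By (3.4),

$$E\chi_{j+1}\phi_\kappa(X_{j+1})\approx E\int\phi_\kappa g.\tag{4.4}$$

Next suppose that the $\phi_k$ do not depend on $P$. Let $\mu_1$ be the law of $(\kappa,Z_1,\dots,Z_{j+1})$, and obtain $\mu_0$ by drawing $\kappa$ afresh from (3.5). The divergence is $a_{j+1}$, and

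$$E_{\mu_0}\Phi^2\le mE\sum_k\pi_k\int\phi_k^2=mE\int\phi_\kappa^2\le CA.$$

Therefore

$$E\chi_{j+1}\phi_\kappa(X_{j+1})\approx E\sum_k\pi_k\int\phi_kg.\tag{4.5}$$

Let $\Omega$ be the event that $Q_j\ge\varepsilon/2$ and $\max_k|\eta_{j,k}|\le C$ on $D$. It depends only on $Z_1,\dots,Z_j$, and its complement is negligible by Lemma 4.1. Let $\Psi_k(y)$ be one of

$$I_\Omega\,w_k(y)r_k(y),\qquad I_\Omega\int w_k(x)r_k(x)K_{h_k}(x-y)\,dx.$$

For either choice $|\Psi_k|\le C$ and $\Psi_0=0$. Also $E\int\Psi_\kappa^2\le CA$, by Young's inequality in the second instance. Hence

$$E\sum_k\pi_k\int|\Psi_k|=E\int|\Psi_\kappa|\le C(\alpha A)^{1/2}.$$

Apply (4.4) and (4.5) with $\phi_k=\Psi_k/Q_j$, taken to be zero off $\Omega$. By (4.1), $g/Q_j=\eta+O(\tau^{1/2})$ outside a negligible event. It follows that

$$E\int\Psi_\kappa\eta\approx E\sum_k\pi_k\int\Psi_k\eta.\tag{4.6}$$

With the first choice of $\Psi_k$, the left side of (4.6) is $\approx\mathcal L(\eta)$, and the right side is zero by (3.7). With the second choice, the right side is $\approx B$ by (2.2). The left side is then $\approx\mathcal L(\xi_{j+1,\kappa})$, by (4.4) with $\phi_k=\Psi_k/Q$. □

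If $Q$ were known and the $\pi_k$ did not depend on the data, $B$ would be minus an integrated variance. The last lemma shows that the dependence costs only $C\delta$.

**LEMMA 4.4.** $B\le C\delta$.

PROOF. We first compare $\pi_k$ with $\pi_k^0=\Pi(\kappa=k\mid Z_1,\dots,Z_{j-1})$. Put $L_k=\pi_k/\pi_k^0$, with $L_k=1$ when $\pi_k^0=0$. Let $L_k^*$ be the point of $[1/2,2]$ nearest to $L_k$, and put $e_k=|L_k^*-1|$. We have

$$e_k^2+|L_k-L_k^*|\le C(L_k\log L_k-L_k+1),\qquad a_j=E\sum_k\pi_k^0(L_k\log L_k-L_k+1).$$

Hence, by (3.4),

$$E\sum_k\pi_k^0(e_k^2+|L_k-L_k^*|)\le C\delta.\tag{4.7}$$

To a nonnegative vector $(u_k)$ associate the matrix with entries $u_ku_l/\sum_iu_i$, taken to be zero when $u=0$. Let $\omega(x)$, $\omega^0(x)$ and $\omega^*(x)$ be the matrices associated with

$$(\pi_kw_k(x)),\qquad(\pi_k^0w_k(x)),\qquad(\pi_k^0L_k^*w_k(x)),$$

respectively. Each partial derivative of the map from vectors to matrices has $\ell^1$ norm at most $3$. Thus, for all $x$,

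$$\sum_{k,l}|\omega_{kl}-\omega_{kl}^*|\le3\sum_k\pi_k^0|L_k-L_k^*|.\tag{4.8}$$

Put $\theta_k=\pi_k^0w_k/\sum_i\pi_i^0w_i$. Where the denominator is positive, $\omega_{kl}^*=\omega_{kl}^0L_k^*L_l^*/\sum_i\theta_iL_i^*$, and elsewhere both matrices vanish. Since every $L_i^*$ lies in $[1/2,2]$,

$$|\omega_{kl}^*-\omega_{kl}^0|\le C\omega_{kl}^0\Big(e_k+e_l+\sum_i\theta_ie_i\Big).\tag{4.9}$$

Now we turn to $B$. Symmetrizing in $k$ and $l$ gives

$$-2B=E\int\sum_{k,l}\omega_{kl}(\eta_{j,k}-\eta_{j,l})(b_k-b_l).$$

Let $\gamma$ be twice the right side of (4.2), and define

$$c_{kl}=(b_k-b_l)I[\,|b_k-b_l|\le\gamma\,],\qquad G=E\int\sum_{k,l}\omega_{kl}^0c_{kl}^2.$$

The functions $c_{kl}$ depend on $P$ but not on the sample. Where (4.2) holds and $|b_k-b_l|>\gamma$, the differences $\eta_{j,k}-\eta_{j,l}$ and $b_k-b_l$ have the same sign. Therefore

$$-2B\ge E\int\sum_{k,l}\omega_{kl}c_{kl}(\eta_{j,k}-\eta_{j,l})-C\delta.$$

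By (4.7) to (4.9), $E\int\sum\omega_{kl}c_{kl}^2\le C(G+\delta)$. Also $E\int\sum\omega_{kl}=E\int w_\kappa\le\alpha$. By (4.1) and the Cauchy–Schwarz inequality, replacing each $\eta_{j,k}$ by $j^{-1}\sum_{i\le j}\xi_{ik}$ thus costs at most $C\{(G\delta)^{1/2}+\delta\}$. Since $\omega$ is symmetric in $Z_1,\dots,Z_j$, the $j$ summands contribute equally. We arrive at

$$-2B\ge E\int\sum_{k,l}\omega_{kl}c_{kl}(\xi_{jk}-\xi_{jl})-C\{(G\delta)^{1/2}+\delta\}.\tag{4.10}$$

We split the expectation according to $\omega=\omega^0+(\omega-\omega^*)+(\omega^*-\omega^0)$.

*The contribution of $\omega^0$* is exactly $G$, because $E(\xi_{jk}\mid P,Z_1,\dots,Z_{j-1})=b_k$.

*The contribution of $\omega-\omega^*$.* Every bandwidth has coordinates at least $1/n$, so

$$\int\max_k|\xi_{jk}(x)|\,dx\le C\sup_{y\in D}\int\prod_{s=1}^d\min\{n,|x_s-y_s|^{-1}\}\,dx\le C(\log n)^d.$$

As $|c_{kl}|\le\gamma\le C(\log n)^{-d}$, (4.7) and (4.8) bound this contribution in absolute value by $C\delta$.

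*The contribution of $\omega^*-\omega^0$.* Condition on $P,Z_1,\dots,Z_{j-1}$, and write $e_i(y)$ for the value of $e_i$ when $Z_j=(y,1)$. Define the maximal function

$$\mathcal M_i(x)=\sup_{h\in(0,\infty)^d}\frac1{|h|}\int e_i(y)g(y)\prod_{s=1}^dI[\,|y_s-x_s|\le h_s]\,dy.$$

For all $i$ and $k$, the conditional expectation of $e_i|\xi_{jk}(x)|$ is at most $C\mathcal M_i(x)$. The Hardy–Littlewood maximal operator is bounded on $L^2(\mathbb R)$. Applying it in each coordinate gives

$$\int\mathcal M_i^2\le C\int e_i^2g^2\le C\,E(e_i^2\mid P,Z_1,\dots,Z_{j-1}).\tag{4.11}$$

By (4.9), the absolute value of the contribution is at most

$$CE\int\sum_{k,l}\omega_{kl}^0|c_{kl}|\Big(\mathcal M_k+\mathcal M_l+\sum_i\theta_i\mathcal M_i\Big)\le CG^{1/2}\Big(E\sum_k\pi_k^0\int w_k\mathcal M_k^2\Big)^{1/2}.$$

Here we used the Cauchy–Schwarz inequality, the identity $\sum_l\omega_{kl}^0=\pi_k^0w_k$ and the bound $(\sum\theta_i\mathcal M_i)^2\le\sum\theta_i\mathcal M_i^2$. By (4.7) and (4.11), the right side is at most $C(G\delta)^{1/2}$.

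Inserting the three contributions in (4.10), we obtain

$$-2B\ge G-C(G\delta)^{1/2}-C\delta\ge-C\delta.\qquad\square$$

## REFERENCES

BELLEC, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46** 30–59.

BELLEC, P. C. and YANG, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. In *Proc. 37th International Conference on Machine Learning*. arXiv:1905.12517.

BLUM, A. and MANSOUR, Y. (2007). From external to internal regret. *J. Mach. Learn. Res.* **8** 1307–1324.

BREUIL, L. and KAAKAÏ, S. (2025). Nonparametric hazard rate estimation with associated kernels and minimax bandwidth choice. arXiv:2509.24535.

BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

BUBECK, S., DEKEL, O., KOREN, T. and PERES, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. In *Proc. 28th Conference on Learning Theory*.

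CHATTERJEE, S. and GOSWAMI, S. (2022). Spatially adaptive online prediction of piecewise regular functions. arXiv:2203.16587.

FAN, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

FREUND, Y., SCHAPIRE, R. E., SINGER, Y. and WARMUTH, M. K. (1997). Using and combining predictors that specialize. In *Proc. 29th ACM Symposium on Theory of Computing* 334–343.

GOLDENSHLUGER, A. and LEPSKI, O. (2011). Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39** 1608–1632.

HALL, P. and MARRON, J. S. (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probab. Theory Related Fields* **74** 567–581.

HAUSSLER, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69** 217–232.

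LERASLE, M., MAGALHÃES, N. and REYNAUD-BOURET, P. (2016). Optimal kernel selection for density estimation. In *High Dimensional Probability VII*. arXiv:1511.02112.

LEUNG, G. and BARRON, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52** 3396–3410.

MARRON, J. S. and PADGETT, W. J. (1987). Asymptotically optimal bandwidth selection for kernel density estimators from randomly right-censored samples. *Ann. Statist.* **15** 1520–1535.

PATIL, P. N. (1993). On the least squares cross-validation bandwidth in hazard rate estimation. *Ann. Statist.* **21** 1792–1810.

RIGOLLET, P. and TSYBAKOV, A. B. (2007). Linear and convex aggregation of density estimators. *Math. Methods Statist.* **16** 260–280.

RUSSO, D. and VAN ROY, B. (2016). An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.* **17**(68) 1–30.

RUSSO, D. and ZOU, J. (2016). Controlling bias in adaptive data analysis using information theory. In *Proc. 19th International Conference on Artificial Intelligence and Statistics*.

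SARDA, P. and VIEU, P. (1991). Smoothing parameter selection in hazard estimation. *Statist. Probab. Lett.* **11** 429–434.

STONE, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12** 1285–1297.

STUTE, W. and WANG, J.-L. (1993). The strong law under random censorship. *Ann. Statist.* **21** 1591–1607.

TOSH, C. and HSU, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. In *Proc. 39th International Conference on Machine Learning*.
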